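\documentclass{amsart}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\D}{\bm{D}}
\newcommand{\F}{\bm{F}}
\newcommand{\I}{\bm{I}}
\newcommand{\J}{\bm{J}}
\newcommand{\W}{\bm{W}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\veps}{\bm{\epsilon}}
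\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Convergence of the Sparse Gauss-Newton Method]{A Short Convergence Proof for the Sparse Gauss-Newton Method on Quadratic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 65F10, 15A29, 94A12}
\keywords{Gauss-Newton method, hard thresholding pursuit, sparse signals, quadratic system}

\begin{abstract}
Wen, Hu and Huang introduced the Sparse Gauss-Newton (SGN) method for finding an $s$-sparse vector in $\R^n$ from quadratic measurements with Gaussian matrices. Their main theorem says that, from a good starting point, $O(s\log n)$ measurements give linear convergence down to the noise level, and eventually quadratic convergence when there is no noise. We give a short proof. An SGN step is a step of hard thresholding pursuit for the linearized system, and one inequality for that system, used twice, yields both rates. The only probabilistic tools are Gaussian and Bernstein tail bounds on a single net. The noiseless theorem is obtained in full, with explicit rates and $O(s\log(en/s))$ measurements. The noisy theorem is obtained with the same error term and two amendments: we state the signal-to-noise condition that the original proof needs, and we correct the success probability, which we show to be false as printed. We also include short proofs of the companion results on uniqueness and initialization.
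\end{abstract}
\maketitle

\section{Introduction}
\subsection{Problem setup}
A nonzero vector $\x\in\R^n$ with at most $s$ nonzero entries is observed through
\begin{equation}\label{eq:model}
y_i=\x^\top\A_i\x+\epsilon_i,\qquad i=1,\dots,m,
\end{equation}
where the matrices $\A_i\in\R^{n\times n}$ are known and the $\epsilon_i$ are noise. The task is to find $\x$ up to sign, with $m$ possibly much smaller than $n$.

The SGN method of Wen, Hu and Huang \cite{WHH} selects $s$ coordinates by thresholding a gradient step, and then makes a Gauss-Newton step on those coordinates. Its convergence theorem for Gaussian matrices, \cite[Theorem 4.2]{WHH}, is the central result of that paper. Our purpose is to prove it more simply.

\subsection{Related work and contributions}
For sparse systems with full-rank Gaussian matrices, Chen, Ng and Liu \cite{CNL} proved linear convergence of thresholded Wirtinger flow. For sparse phase retrieval, Cai, Li, Lu and You \cite{CLLY} adapted Foucart's hard thresholding pursuit (HTP) \cite{Fou}, and quadratically convergent methods were analyzed in \cite{CLWY,DLY}.

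The proof in \cite{WHH}, the only one we know for SGN, follows the plan of \cite{CLWY,DLY} and treats the two halves of a step separately. The thresholding half uses spectral bounds for diagonal and off-diagonal blocks of the Gram matrix of the Jacobian, a four-term decomposition, and the sharp thresholding inequality of Shen and Li \cite{SL}. The Gauss-Newton half has a second decomposition, with the inverse Gram matrix and an integral remainder.

Our contributions are as follows.
\begin{itemize}
\item[(i)] We treat both halves with one estimate. Let $\Phi$ be the gradient step for the least squares problem linearized at the current iterate $\z$. The new support is read off from $\Phi(\z)$, and $\Phi$ leaves the new iterate unchanged on that support. So it is enough to bound $\Phi(\w)-\x$ on small sets of coordinates (Lemma \ref{le:key}). None of the ingredients listed in the previous paragraph is needed, and no lemma of \cite{WHH} is used.
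\item[(ii)] We identify two places where the noisy statement in \cite{WHH} goes beyond its proof. Remarks \ref{re:snr} and \ref{re:prob} say exactly what we prove in their place.
\item[(iii)] We give brief proofs of the accompanying uniqueness and initialization results. The convergence proof does not depend on them.
\end{itemize}

The ideas we combine have earlier sources. Splitting the error along the selected support, and bounding the missed part through a symmetric difference of supports, is Foucart's argument for linear HTP \cite{Fou}. Blumensath \cite{Blu} treated linearization error as noise in nonlinear iterative hard thresholding. The case $\w=\z$ of our estimate is a restricted approximate invertibility condition in the sense of \cite{CM}. Nets for multilinear expressions are used in \cite{CNL,WHH}, and the passage to a quadratic rate once the error is below the smallest nonzero entry appears in \cite{CLWY,DLY,WHH}. What we add is the observation that Foucart's argument applies to a whole SGN step, and that it gives the linear, noisy and quadratic estimates together.

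\subsection{Notation}
Throughout, $n\ge2$, $1\le s\le n$, and
\[
L=s\log(en/s),\qquad\text{so that}\qquad s\le L\le 3s\log n .
\]
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\dist(\z,\x)=\min_\pm\norm{\z\pm\x}$. The vector $\z_S$ agrees with $\z$ on $S$ and vanishes elsewhere; $\Y_{S,S}$ is defined likewise. The operator $\mathcal H_s$ keeps $s$ entries of largest magnitude, with ties broken arbitrarily. The least magnitude of a nonzero entry of $\x$ is $x_{\min}$. We set $\norm{X}_{\psi_1}=\inf\{t>0:\EE e^{|X|/t}\le2\}$. Unless stated otherwise, $c,C,C_0$ are positive universal constants, and $c,C$ may change between occurrences.

\subsection{Organization}
Sec.~\ref{sec:unique} states the uniqueness result and Sec.~\ref{sec:alg} recalls the algorithms. Sec.~\ref{sec:conv} states the convergence guarantees and compares them with \cite{WHH}. Sec.~\ref{sec:concl} concludes. Proofs are collected in Sec.~\ref{sec:proofs}; that of the main theorem is in Sec.~\ref{sec:mainproof}.

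\section{Sample number for sparse quadratic systems}\label{sec:unique}
A property holds for a \emph{generic} point of a real vector space if it holds outside the zero set of a nonzero polynomial. The following statement combines \cite[Theorems 2.1 and 2.2]{WHH}.

\begin{theorem}\label{th:unique}
Let $(\A_1,\dots,\A_m)$ be a generic tuple of real $n\times n$ matrices with $m\ge2s$, or of Hermitian $n\times n$ matrices with $m\ge4s-2$. Then the numbers $\x^*\A_i\x$ distinguish any two $s$-sparse vectors in $\R^n$, respectively $\mathbb C^n$, that do not differ by a scalar factor of modulus one.
\end{theorem}

\section{Algorithms}\label{sec:alg}
The algorithms are for real data.

\subsection{Initialization}\label{sec:init}
Let $\Y=m^{-1}\sum_iy_i\A_i$, and let $\widehat S$ index its $s$ largest diagonal entries. Let $\lambda$ be the top singular value of $\Y_{\widehat S,\widehat S}$ and $\vu$ a corresponding unit left singular vector. The starting point is $\x^0=\phi\vu$, where $\phi$ is one of
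\[
\phi_1=\Big(\frac1m\sum_iy_i^2\Big)^{1/4},\qquad \phi_2=\sqrt\lambda .
\]
The first is the scale analyzed in \cite[Sec.~7.3]{WHH}; the factor $1/(2m)$ in Algorithm~1 there should read $1/m$. Since $\EE\phi_1^4=\norm{\x}^4+m^{-1}\sum_i\EE\epsilon_i^2$ in the model of Sec.~\ref{sec:conv}, this scale is biased by noise, and we use $\phi_2$ for noisy data.

\subsection{Refinement}
Define $\F(\z)\in\R^m$ and its Jacobian $\J(\z)\in\R^{m\times n}$ by
\[
F_i(\z)=\frac{\z^\top\A_i\z-y_i}{\sqrt m},\qquad
(\J(\z)\w)_i=\frac{\z^\top(\A_i+\A_i^\top)\w}{\sqrt m}.
\]
The expression $\J(\z)\w$ is bilinear and symmetric in $(\z,\w)$. The loss $f=\frac12\norm{\F}^2$ has gradient $\J(\z)^\top\F(\z)$. One SGN step with step size $\mu$ takes $\z$ to $\z^+$, where
\begin{align}
S&=\supp\mathcal H_s\big(\z-\mu\nabla f(\z)\big),\label{eq:select}\\
\z^+&=\operatorname*{argmin}_{\supp\w\subseteq S}\ \norm{\F(\z)+\J(\z)(\w-\z)}.\label{eq:ls}
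\end{align}
The iteration is $\x^{k+1}=(\x^k)^+$, with step size $\mu^k$. This is Algorithm~2 of \cite{WHH}, whose update formula is the solution of the normal equations of \eqref{eq:ls}.

\section{Convergence guarantee}\label{sec:conv}
From now on the entries of all the $\A_i$ are independent standard Gaussians. The $\epsilon_i$ are centered, sub-exponential, and independent of one another and of the matrices. Put
\[
\sigma=\max_i\norm{\epsilon_i}_{\psi_1},\qquad p_m=\PP\big(\norm{\veps}>3\sigma\sqrt m\big).
\]
Thus $p_m=0$ if $\sigma=0$. In general $p_m\le(2m+1)e^{-\sqrt m}$, by Lemma \ref{le:tail}.

\begin{theorem}\label{th:init}
Let $0<\delta_0<1$ and $m\ge C\delta_0^{-4}(1+\sigma/\norm{\x}^2)^2s^2\log n$. With probability at least $1-4n^{-5}-p_m$, the vector $\x^0=\phi_2\vu$ satisfies $\dist(\x^0,\x)\le\delta_0\norm{\x}$. If $\sigma=0$, so does $\x^0=\phi_1\vu$.
\end{theorem}

The next result is the main theorem. The starting point and the step sizes may depend on the data.

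\begin{theorem}\label{th:main}
Let $m\ge C_0L$. With probability at least $1-4e^{-s}-p_m$, the following statements hold for every $s$-sparse $\x^0$ with $\dist(\x^0,\x)\le0.01\norm{\x}$ and all step sizes with $0.26\le\mu^k\norm{\x}^2\le0.36$.
\begin{itemize}
\item[(i)] Whenever $\dist(\x^k,\x)\le0.01\norm{\x}$, the next iterate is uniquely defined and
\begin{equation}\label{eq:main}
\dist(\x^{k+1},\x)\le0.9\,\dist(\x^k,\x)+\frac{C\sigma}{\norm{\x}}\sqrt{\frac{s\log(en/s)}m}.
\end{equation}
\item[(ii)] If $m\ge C_0(1+\sigma/\norm{\x}^2)^2L$, then \eqref{eq:main} holds for all $k\ge0$.
\item[(iii)] If $\sigma=0$, then
\[
\dist(\x^{k+1},\x)\le
\begin{cases}
0.9\,\dist(\x^k,\x),& k\ge0,\\[2pt]
2\dist^2(\x^k,\x)/\norm{\x},& k\ge10\log(\norm{\x}/x_{\min}).
\end{cases}
\]
\end{itemize}
When $\sigma=0$, the probability is at least $1-2e^{-cm}$.
\end{theorem}

\begin{remark}
The radius $0.01$ is that of \cite[Theorem 4.2]{WHH}, and the step size interval contains the interval $(0.303,0.344)$ found there. The good event does not depend on $\x$, so it serves all $s$-sparse signals at once. Sparsity of $\x^0$ is implicit in \cite{WHH} (see Lemma 7.14 there); Remark \ref{re:dense} covers a fixed starting point that is not sparse.
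\end{remark}

\begin{remark}\label{re:snr}
In \cite{WHH}, the recursion \eqref{eq:main} is asserted for all $k$ when $m>C's\log n$, with no indication of what $C'$ depends on. The proof applies a local estimate at every step without checking that noise leaves the iterates in the ball. Part (ii) supplies this check, with $C'$ proportional to $(1+\sigma/\norm{\x}^2)^2$. The same factor is already required for initialization in \cite[Theorem 4.1]{WHH}.

For universal $C'$, our proof gives \eqref{eq:main} for all $k$ provided its last term is at most $0.01\norm{\x}$. Otherwise that term is at least of the order of the signal itself, and we prove only (i). We make no claim about iterates that have left the ball.
\end{remark}

\begin{remark}\label{re:prob}
The success probability stated in \cite{WHH} is $1-c''e^{-c's}$. By Lemma \ref{le:tail}, Theorem \ref{th:main} gives this for noiseless data, for Gaussian noise, and for all sub-exponential noise when $m\ge s^2$. The last case includes the sample sizes of the two-stage method. In general we obtain $1-Ce^{-c\min(s,\sqrt m)}$. The term $\sqrt m$ cannot be removed: Proposition \ref{pr:counter} disproves the stated probability, even for arbitrarily small $\sigma>0$.
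\end{remark}

Together the two theorems recover \cite[Corollary 1]{WHH}.

\begin{corollary}\label{co:total}
Let $\sigma=0$ and $m\ge Cs^2\log n$. Start from Sec.~\ref{sec:init} and use the step sizes of Theorem \ref{th:main}. With probability at least $1-4n^{-5}-2e^{-cm}$, for every $\tau\in(0,1)$ we have $\dist(\x^K,\x)<\tau\norm{\x}$ at
\[
K=\lceil10\log(\norm{\x}/x_{\min})\rceil+\lceil\log_2\log_2(2/\tau)\rceil .
\]
\end{corollary}

\section{Conclusion}\label{sec:concl}
Near the signal, the Gram matrix of the Jacobian acts on sparse vectors like a matrix with eigenvalues $2\norm{\x}^2$ and $4\norm{\x}^2$. A gradient step for the linearized problem therefore halves the error on small sets of coordinates, up to the noise and a quadratic remainder. Selecting the support costs a factor $\sqrt3$, and SGN converges because $\sqrt3/2<1$. Once the support is found, only the noise and the remainder are left.

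\section{Appendix: Proofs of main results}\label{sec:proofs}
Besides the Gaussian tail bound, we use two textbook facts \cite[Secs.~2.7, 2.8 and 4.2]{Ver}. First, the unit sphere of a $d$-dimensional Euclidean space has a $\frac12$-net of at most $5^d$ points. Second, if $(U_i,V_i)$ are i.i.d.\ pairs of centered Gaussian variables with variances at most $4$, then Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\PP\Big(\Big|\frac1m\sum_{i=1}^mU_iV_i-\EE U_1V_1\Big|>t\Big)\le2e^{-cmt^2},\qquad0<t\le1 .
\end{equation}
From Sec.~\ref{sec:initproof} on we take $\norm{\x}=1$. This is no loss, since replacing $(\x,\veps,\mu^k)$ by $(\x/t,\veps/t^2,t^2\mu^k)$ and $\x^0$ by $\x^0/t$ divides all iterates by $t$.

\subsection{Proof of Theorem \ref{th:unique}}
We use the parameter count of \cite{WX,WHH}, with algebraic dependence in place of the dimension theory of varieties.

If two $s$-sparse vectors $\x,\z$ violate the conclusion, then every $\A_i$ is orthogonal to $\D=\x\x^*-\z\z^*\ne0$ in the trace inner product. We may assume $\x\ne0$. After rescaling both vectors and changing the phase of $\z$, one entry of $\x$ equals $1$ and one of the $s$ entries allowed for $\z$ is real. Fix the allowed supports and the positions of these two entries. Then $\D$ is a polynomial in $d$ real parameters, where $d=2s-1$ in the real case and $d=4s-3$ in the complex case. In both cases $d<m$.

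Take orthonormal coordinates in the matrix space, which has real dimension $n^2$, and fix $\ell$ with $D_\ell\ne0$. Orthogonality says that
\[
(\A_i)_\ell=-\sum_{j\ne\ell}(\A_i)_jD_j/D_\ell,\qquad i=1,\dots,m .
\]
So the $mn^2$ coordinates of the tuple are rational functions of $d+m(n^2-1)<mn^2$ variables. They therefore satisfy a nonzero polynomial relation. The product of these polynomials, over the finitely many choices made above, vanishes at every tuple for which the conclusion fails. \qed

\subsection{Proof of Theorem \ref{th:init}}\label{sec:initproof}
Put $\W=\Y-\x\x^\top$, $\beta=\delta_0^2/16$ and $t=\beta/(2s)$. We have
\[
W_{jl}=\Big(\frac1m\sum_i(\x^\top\A_i\x)(\A_i)_{jl}-x_jx_l\Big)+\frac1m\sum_i\epsilon_i(\A_i)_{jl}.
\]
Condition on a noise vector with $\norm{\veps}\le3\sigma\sqrt m$. The first term obeys \eqref{eq:bern}, and the second is a centered Gaussian of variance at most $9\sigma^2/m$. By the assumption on $m$, each exceeds $t$ in magnitude with probability at most $2n^{-7}$. With the stated probability, therefore, $|W_{jl}|\le\beta/s$ for all $j,l$. In particular $|\va^\top\W\vb|\le\beta$ for all $s$-sparse unit vectors $\va,\vb$.

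Compare $\widehat S$ with a set $T\supseteq\supp\x$ of size $s$:
\[
\norm{\x_{\widehat S}}^2+\beta\ge\sum_{j\in\widehat S}Y_{jj}\ge\sum_{j\in T}Y_{jj}\ge1-\beta .
\]
Since $|\lambda-\norm{\x_{\widehat S}}^2|\le\beta$, this gives $|\lambda-1|\le3\beta$. If $\vv$ is the right singular vector paired with $\vu$, then
\[
1-3\beta\le\lambda=\vu^\top\Y\vv\le|\ip{\vu}{\x}|+\beta,
\]
so $\dist^2(\vu,\x)\le8\beta$. Also $|\phi_2-1|\le3\beta$. When $\sigma=0$ we have $\phi_1^4=\x^\top\Y\x$, whence $|\phi_1-1|\le\beta$. In either case $\dist(\x^0,\x)\le3\beta+\sqrt{8\beta}\le\delta_0$. \qed

\subsection{Proof of Theorem \ref{th:main}}\label{sec:mainproof}
Set $\vxi=\veps/\sqrt m$ and $\eta=44\norm{\vxi}\sqrt{L/m}$. The randomness of the matrices is used only in the first lemma.

\begin{lemma}\label{le:net}
Let $m\ge C_0L$. With probability at least $1-2e^{-cm}$, all $2s$-sparse unit vectors $\va,\vb,\va',\vb'$ satisfy
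\begin{equation}\label{eq:rip}
\big|\ip{\J(\va)\vb}{\J(\va')\vb'}-2\ip{\va}{\va'}\ip{\vb}{\vb'}-2\ip{\va}{\vb'}\ip{\vb}{\va'}\big|\le0.01 .
\end{equation}
With probability at least $1-2e^{-L}$, all $2s$-sparse unit vectors $\va,\vb$ satisfy
\begin{equation}\label{eq:noise}
|\ip{\J(\va)\vb}{\vxi}|\le\eta .
\end{equation}
\end{lemma}

\begin{proof}
The $2s$-sparse vectors form a union of at most $\binom ns^2\le e^{2L}$ subspaces of dimension at most $2s$. Let $\mathcal N$ be the union of $\frac12$-nets of their unit spheres, with $|\mathcal N|\le e^{2L}5^{2s}\le e^{7L}$. On each subspace, a linear functional $\ell$ satisfies $\norm{\ell}\le\max_{\mathcal N}|\ell|+\frac12\norm{\ell}$. Applying this to one argument at a time, we see that a $q$-linear form is bounded on $2s$-sparse unit vectors by $2^q$ times its largest magnitude on $\mathcal N^q$.

For unit $\va,\vb$, the variable $\va^\top(\A_i+\A_i^\top)\vb$ is the trace inner product of $\A_i$ with $\va\vb^\top+\vb\va^\top$. It is thus a centered Gaussian of variance at most $4$, and the quantity subtracted in \eqref{eq:rip} is the covariance of two such variables. By \eqref{eq:bern} with $t=0.01/16$, the bound \eqref{eq:rip} fails with probability at most $2e^{28L-cm}$. This is at most $2e^{-cm/2}$ if $C_0$ is large.

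Given $\vxi$, the variable $\ip{\J(\va)\vb}{\vxi}$ is a centered Gaussian of variance at most $4\norm{\vxi}^2/m$. Its magnitude exceeds $\eta/4$ with probability at most $2e^{-121L/8}\le2e^{-15L}$. A union bound over $\mathcal N^2$ gives \eqref{eq:noise}.
\end{proof}

Assume now that \eqref{eq:rip} and \eqref{eq:noise} hold; they extend to all $2s$-sparse vectors by homogeneity. Fix $\mu\in[0.26,0.36]$ and an $s$-sparse $\z$ with $r:=\norm{\z-\x}\le0.01$. The gradient step for the linear least squares problem in \eqref{eq:ls} is
\[
\Phi(\w)=\w-\mu\J(\z)^\top\big(\F(\z)+\J(\z)(\w-\z)\big).
\]

\begin{lemma}\label{le:key}
For every $s$-sparse $\w$ and every set $T$ of at most $2s$ indices,
\begin{equation}\label{eq:key}
\norm{(\Phi(\w)-\x)_T}\le\tfrac12\norm{\w-\x}+r^2+\eta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\g=\w-\x$ and $\h=\z-\x$. Since $\F(\z)=\frac12\J(\z)\z-\frac12\J(\x)\x-\vxi$, bilinearity and symmetry give
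\[
\F(\z)+\J(\z)(\w-\z)=\J(\z)\g-\tfrac12\J(\h)\h-\vxi .
\]
Hence, for a unit vector $\va$ supported on $T$,
\begin{align*}
\ip{\va}{\Phi(\w)-\x}={}&\big[\ip{\va}{\g}-\mu\ip{\J(\z)\va}{\J(\z)\g}\big]\\
&+\tfrac\mu2\ip{\J(\z)\va}{\J(\h)\h}+\mu\ip{\J(\z)\va}{\vxi}.
\end{align*}
Let $t=\mu\norm{\z}^2\in[0.254,0.368]$. By \eqref{eq:rip}, the bracket is within $0.004\norm{\g}$ of
\[
\va^\top\big((1-2t)\I-2\mu\z\z^\top\big)\g .
\]
This symmetric matrix has eigenvalues $1-2t$ and $1-4t$, both of magnitude at most $0.492$. So the bracket is at most $\frac12\norm{\g}$. As $\mu\norm{\z}\le0.4$, the second term is at most $0.2\cdot4.01\,r^2\le r^2$ by \eqref{eq:rip}, and the third is at most $\eta$ by \eqref{eq:noise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We first analyze one step from $\z$. By \eqref{eq:rip}, $\norm{\J(\z)\va}^2\ge1.99\norm{\z}^2\norm{\va}^2$ for all $\va$ supported on $S$, so $\z^+$ is unique. Put $r_+=\norm{\z^+-\x}$ and $S^*=\supp\x$.

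\emph{The error on $S$.} The normal equations of \eqref{eq:ls} say that $\Phi(\z^+)_S=\z^+_S$. So \eqref{eq:key} with $\w=\z^+$ gives
\begin{equation}\label{eq:on}
\norm{(\z^+-\x)_S}\le\tfrac12r_++r^2+\eta .
\end{equation}

\emph{The error off $S$.} The vector thresholded in \eqref{eq:select} is $\vv=\Phi(\z)$. Thus $\norm{\vv_{S^*}}\le\norm{\vv_S}$, and so
$\norm{\vv_{S^*\setminus S}}\le\norm{\vv_{S\setminus S^*}}=\norm{(\vv-\x)_{S\setminus S^*}}$.
Using \eqref{eq:key} with $\w=\z$ and $T=S\triangle S^*$, we get
\begin{equation}\label{eq:off}
\begin{aligned}
\norm{(\z^+-\x)_{S^c}}=\norm{\x_{S^*\setminus S}}
&\le\norm{(\vv-\x)_{S^*\setminus S}}+\norm{(\vv-\x)_{S\setminus S^*}}\\
&\le\sqrt2\,\big(\tfrac12r+r^2+\eta\big).
\end{aligned}
\end{equation}

Add the squares of \eqref{eq:on} and \eqref{eq:off}. Since $r^2\le0.01r$,
\[
r_+\le\sqrt3\,\big(0.51\max(r,r_+)+\eta\big)\le0.9\max(r,r_+)+2\eta .
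\]
If $r_+>r$, this forces $r_+\le20\eta$. In all cases, therefore,
\begin{equation}\label{eq:step}
r_+\le0.9r+20\eta\qquad\text{and}\qquad r_+\le\max(r,20\eta).
\end{equation}

\emph{Iteration.} For large $C_0$, the bounds \eqref{eq:rip}, \eqref{eq:noise} and $\norm{\vxi}\le3\sigma$ hold together with probability at least $1-4e^{-s}-p_m$. If $\sigma=0$, only \eqref{eq:rip} can fail. On this event $20\eta\le C\sigma\sqrt{L/m}$ with $C=2640$. The data do not change when $\x$ is replaced by $-\x$, so we may apply \eqref{eq:step} to $\z=\x^k$ with $r=\dist(\x^k,\x)$ whenever this is at most $0.01$.

The first inequality in \eqref{eq:step} proves (i). Under the hypothesis of (ii), with $C_0$ large, we have $20\eta\le0.01$. The second inequality then gives $\dist(\x^k,\x)\le0.01$ for all $k$ by induction, which proves (ii).

If $\sigma=0$, then $\eta=0$ and the linear rate in (iii) follows from (ii). At a step $k\ge10\log(1/x_{\min})$ we have $r_+\le0.01\cdot0.9^{k+1}<e^{-k/10}\le x_{\min}$. This forces $S^*\subseteq S$. Then \eqref{eq:on} reads $r_+\le\frac12r_++r^2$, that is, $r_+\le2r^2$.
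\end{proof}

\begin{remark}\label{re:dense}
Theorem \ref{th:main} also holds for any one deterministic $\x^0$ in the ball, sparse or not. Adjoin $\x^0$ to each subspace in Lemma \ref{le:net}. The bound $|\mathcal N|\le e^{7L}$ survives because $5^{2s+1}\le e^{5s}$. The enlarged subspaces contain every vector to which \eqref{eq:rip} and \eqref{eq:noise} are applied in the first step, and all later iterates are $s$-sparse.
\end{remark}

\begin{proof}[Proof of Corollary \ref{co:total}]
Apply Theorem \ref{th:init} with $\delta_0=0.01$, and then Theorem \ref{th:main}(iii). The numbers $d_k=2\dist(\x^k,\x)$ are below $\frac12$, and satisfy $d_{k+1}\le d_k^2$ from $k_0=\lceil10\log(1/x_{\min})\rceil$ on. Hence $d_{k_0+j}\le2^{-2^j}$.
\end{proof}

\subsection{The success probability under sub-exponential noise}
It remains to justify the assertions of Remark \ref{re:prob}. The upper bound is a standard truncation argument.

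\begin{lemma}\label{le:tail}
We have $p_m\le(2m+1)e^{-\sqrt m}$. For Gaussian noise, $p_m\le2e^{-cm}$.
\end{lemma}

\begin{proof}
Scale so that $\sigma=1$; then $\EE e^{|\epsilon_i|}\le2$. The probability that some $|\epsilon_i|$ exceeds $\sqrt m$ is at most $2me^{-\sqrt m}$. Let $X_i=\epsilon_i^2\mathbf 1_{\{|\epsilon_i|\le\sqrt m\}}$ and $\theta=1/(2\sqrt m)$. Since $\theta X_i\le|\epsilon_i|/2$ and $X_i\le3e^{|\epsilon_i|/2}$,
\[
\EE e^{\theta X_i}\le1+\theta\,\EE X_ie^{\theta X_i}\le1+6\theta\le e^{6\theta}.
\]
Markov's inequality gives $\PP(\sum_iX_i>9m)\le e^{-3\theta m}\le e^{-\sqrt m}$, proving the first claim.

The bound $\EE e^{|\epsilon_i|}\le2$ also gives $\EE\epsilon_i^2\le2$. For Gaussian noise, therefore, $p_m\le\PP(\chi_m^2>4.5m)\le2e^{-cm}$ by \eqref{eq:bern}.
\end{proof}

\begin{proposition}\label{pr:counter}
Fix arbitrary positive numbers $\sigma,\mu^0,C,C'$. Let $s=n$, $\norm{\x}=1$, $\x^0=\x$ and $m=\lfloor C'n\log n\rfloor+1$. Let each $\epsilon_i$ have density $\sigma^{-1}e^{-2|t|/\sigma}$, so that $\norm{\epsilon_i}_{\psi_1}=\sigma$. Then, as $n\to\infty$,
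\[
\PP\Big(\dist(\x^1,\x)>C\sigma\sqrt{L/m}\Big)\ge\big(\tfrac12-o(1)\big)e^{-10C\sqrt m}=e^{-o(s)} .
\]
So no choice of constants makes \eqref{eq:main} hold with probability $1-c''e^{-c's}$, even at $k=0$.
\end{proposition}

\begin{proof}
Here $L=n$. Write $\J=\J(\x)$ and condition on $\veps\ne0$. The vector $\J^\top\vxi$ is a centered Gaussian with covariance $2\norm{\vxi}^2(\I+\x\x^\top)/m$. So $\x+\mu^0\J^\top\vxi$ almost surely has full support, and
\[
\g:=\x^1-\x=(\J^\top\J)^{-1}\J^\top\vxi .
\]
With conditional probability $1-o(1)$, uniformly in $\veps$, we have both $\norm{\J^\top\vxi}\ge\norm{\vxi}\sqrt{n/m}$ and, by \eqref{eq:rip}, $\norm{\J^\top\J}\le5$. In that case
\[
\norm{\g}\ge\frac{|\epsilon_1|}{5\sqrt m}\sqrt{\frac nm}.
\]
The event $|\epsilon_1|>5C\sigma\sqrt m$ has probability $e^{-10C\sqrt m}$. Finally, $\g$ has a symmetric distribution, and $\dist(\x^1,\x)=\norm{\g}$ whenever $\ip{\g}{\x}\ge0$. This accounts for the factor $\frac12$.
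\end{proof}

\end{document}
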